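# How Far Can Intermediate Marginals Tighten Martingale Transport Bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A derivative depends on an asset at two dates, and the distinct marginals at both dates are known. We ask how narrow its model-independent price interval can become if $n$ intermediate marginals are prescribed in the most favourable way. Suppose that the two outer marginals have all moments and have positive continuous densities on intervals. Then the smallest possible width is of exact order $4^{-n}$ for the forward start straddle, for every polynomial payoff that cannot be replicated semi-statically, and for all payoffs satisfying a regularity condition and a local non-degeneracy condition. The lower bound follows from a quantization estimate that needs only finite variance. If the outer marginals have bounded support and are discretized on $m$ equidistant strikes, the least number of intermediate marginals that can make the straddle price unique is $\log_2 m+O(1)$.

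## 1 Introduction

A derivative pays $c(x,y)$, where $x$ and $y$ are the prices of an asset at two future dates. Call prices for these dates fix the laws $\mu$ and $\nu$ of the two prices. Martingale optimal transport [3] gives the range of values of the derivative over all martingale models with these marginals. For forward start options this range is typically wide [1].

Sester [17] observed that calls expiring between the two dates can narrow the range, although the payoff does not involve their maturities. He characterizes when this happens and gives a dual formula for the gain. The gains in his examples differ greatly. They are at most a few percent for market data, while in a binomial example four intermediate marginals reduce the interval to a point.

We ask how large the gain can be at best. Let $w_n(c)$ be the infimum of the width of the price interval over all choices of $n$ intermediate marginals. A lower bound on $w_n(c)$ holds in every market with the given outer marginals, whatever the intermediate quotes are.

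The closest earlier results treat a given family of marginals. Nutz, Stebegg and Tan [15] describe the optimal models for Spence–Mirrlees payoffs by iterating the shadow of Beiglböck and Juillet [5]. Brückerhoff, Huesmann and Juillet [7] extend this to continuous time. They also decompose a family of marginals into families that admit only one martingale. Eckstein and Kupper [10] study the effect of further maturities numerically. We know of no earlier lower bound on the width that is uniform in the intermediate marginals.

We prove two matching estimates. Under the assumptions of Theorem 2.3 they give
$$\kappa\,4^{-n}\le w_n(c)\le C\,4^{-n}\qquad\text{for all }n\ge0,$$
with $\kappa>0$. In that setting, finitely many maturities never determine the price. The fewest that can determine it up to $\epsilon$ is $\log_4(1/\epsilon)+O(1)$. We determine the order only, and our constant $\kappa$ is too small for numerical use.

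The main work is the lower bound, which has three steps.

1. A chain of $N$ marginals started from a point is the average of two chains whose terminal laws enclose, in convex order, a measure with $O(2^N)$ atoms. The two terminal laws therefore differ by at least a quantization error.
2. This splitting can be confined to any prescribed interval at the cost of two additional atoms per date. For this reason the payoff needs no global sign condition.
3. Every chain admits a model in which the initial price, an intermediate price and the terminal price are partly independent, uniformly in the chain. The initial price can then decide which of the two chains is followed.

The first step uses the shadow in the convex hull form of Beiglböck, Hobson and Norgilas [4], together with Kellerer dilations as in [6, 7]. The third uses total positivity [12] and Baker's discretization [2]. The upper bound uses binary splitting in the manner of Dubins [9] and Chacon and Walsh [8]. Quantization has entered martingale transport before as a numerical tool [11].

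Section 2 states the results. Section 3 applies them to the payoffs considered in [17] and gives two explicit examples. All proofs are in Section 4.

## 2 Setting and Main Results

### 2.1 Setting

For a finite signed measure $\alpha$ on $\mathbb R$ with finite first moment, let
$$P_\alpha(y):=\int (y-x)^+\,\alpha(dx)$$
be its put function, so that $P_\alpha''=\alpha$. Two positive measures are in convex order, $\alpha\preceq\beta$, if and only if they have equal mass and first moment and $P_\alpha\le P_\beta$.

For a probability measure $\alpha$, let $q_\alpha$ be the left-continuous quantile function and $L_\alpha(t):=\int_0^tq_\alpha$. Then $P_\alpha(y)=\max_{t\in[0,1]}\{ty-L_\alpha(t)\}$. Moreover, $\alpha\preceq\beta$ if and only if $L_\alpha\ge L_\beta$ with equality at $1$.

For an interval $W\subset(0,1)$, let $\alpha^W\le\alpha$ be the image under $q_\alpha$ of Lebesgue measure on $W$. The squared quantization error of a finite measure $\alpha$ is
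$$e_m(\alpha):=\inf_{A\subset\mathbb R,\ 1\le|A|\le m}\int \operatorname{dist}(y,A)^2\,\alpha(dy).$$

We write $\mathcal M(\alpha_0,\dots,\alpha_k)$ for the set of laws under which the canonical process $(S_0,\dots,S_k)$ is a martingale with these marginals. By Strassen's theorem [18], it is non-empty if and only if the marginals increase in convex order.

Throughout, $\mu\preceq\nu$ are distinct probability measures and $\nu$ has finite variance $\sigma^2$. A *payoff* is a continuous function $c$ with $|c(x,y)|\le C(1+|x|+|y|)^p$, for some $p\ge1$ such that $\nu$ has a finite $p$-th moment. An *$n$-chain* is a tuple $\boldsymbol\mu=(\mu_0,\dots,\mu_{n+1})$ with
$$\mu=\mu_0\preceq\mu_1\preceq\dots\preceq\mu_n\preceq\mu_{n+1}=\nu .$$
We set
$$w(c;\boldsymbol\mu):=\sup_{\mathbb Q\in\mathcal M(\boldsymbol\mu)}\mathbb E_{\mathbb Q}[c(S_0,S_{n+1})]-\inf_{\mathbb Q\in\mathcal M(\boldsymbol\mu)}\mathbb E_{\mathbb Q}[c(S_0,S_{n+1})],$$
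and let $w_n(c)$ be the infimum of $w(c;\boldsymbol\mu)$ over all $n$-chains. The improvements of the upper and the lower bound studied in [17] add up to $w_0(c)-w(c;\boldsymbol\mu)$.

The next two assumptions apply only where they are invoked.

**Assumption 2.1.** The measure $\nu$ has moments of all orders. Each of $\mu$ and $\nu$ has a density that is continuous and positive on an open interval and zero elsewhere.

**Assumption 2.2.**

(i) We have $c=c_1-c_2$, where $c_1,c_2$ are continuous, grow at most polynomially, and are convex in $y$.

(ii) For every $\chi\in C_c^\infty(\mathbb R)$, the function $y\mapsto\int c(x,y)\chi(x)\,dx$ is of class $C^2$.

Uniform, normal and lognormal marginals satisfy Assumption 2.1. Assumption 2.2 holds for every $C^2$ function whose derivatives up to order two grow at most polynomially. It also holds for $c(x,y)=f(y-Kx)$ with $K\ne0$ and $f$ convex of polynomial growth.

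### 2.2 The Optimal Degree of Improvement

Put $\gamma:=L_\mu-L_\nu\ge0$, and define the quantile curve
$$\Gamma:=\{(q_\mu(s),q_\nu(s)) : s\in(0,1),\ \gamma(s)>0\}.$$
The derivative $\partial_x\partial_y^2c$ vanishes for the payoffs $u(x)+v(y)+\Delta(x)(y-x)$ of semi-static strategies. We require that $c$ differs from such payoffs in every neighbourhood of one point of $\Gamma$.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and suppose that the support of the distribution $\partial_x\partial_y^2c$ meets $\Gamma$. Then there are constants $0<\kappa\le C<\infty$, depending only on $\mu,\nu,c$, such that*
$$\kappa\,4^{-n}\le w_n(c)\le C\,4^{-n}\qquad\text{for all }n\ge0.$$

Example 3.3 shows that the support condition cannot be replaced by $w_0(c)>0$.

### 2.3 Bounds for General Marginals

The lower bound comes from a statement that involves no payoff and no densities. It exhibits directions in which the joint law of $(S_0,S_{n+1})$ can always be moved.

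**Theorem 2.4.** *Let $\gamma(s)>0$, and put*
$$\varepsilon:=\frac{\gamma(s)^2}{32\sigma^2},\qquad W:=(s-\varepsilon,s+\varepsilon).$$
*Then $\overline W\subset(0,1)$. For every $n$-chain $\boldsymbol\mu$ and every bounded open interval $J$, there is a finite signed measure $\xi$ on $\overline J$ with the following properties.*

(i) *The function $P_\xi$ is non-negative, vanishes outside $J$, and satisfies*
$$\int P_\xi(y)\,dy\ \ge\ 32\,\varepsilon^6\,e_{10\cdot2^n}(\nu^W|_J).$$

(ii) *For every Borel function $h$ with $|h|\le1$ and $\int h\,d\mu^W=0$, there are $\mathbb Q^+,\mathbb Q^-\in\mathcal M(\boldsymbol\mu)$ such that*
$$\operatorname{Law}_{\mathbb Q^+}(S_0,S_{n+1})-\operatorname{Law}_{\mathbb Q^-}(S_0,S_{n+1})=(h\,\mu^W)\otimes\xi .$$

*In particular, let $c$ be a payoff, let $h$ be as in* (ii)*, and put $\psi(y):=\int c(x,y)h(x)\,\mu^W(dx)$. If $\psi(y)-\lambda y^2/2$ is convex on $J$ for some $\lambda>0$, then*
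$$w_n(c)\ge32\,\lambda\,\varepsilon^6\,e_{10\cdot2^n}(\nu^W|_J).\tag{2.1}$$

Quantization with about $2^n$ points also gives an upper bound.

**Theorem 2.5.** *Let $n\ge1$ and let $c$ be a payoff.*

(i) *If $c(x,\cdot)\in C^2$ for all $x$ and $|\partial_y^2c|\le\Lambda$, then $w_n(c)\le\Lambda\,e_{2^{n-1}}(\nu)$.*

(ii) *If $\nu$ has moments of all orders and Assumption 2.2 (i) holds, then $w_n(c)\le C4^{-n}$ with $C$ independent of $n$.*

(iii) *If $\nu$ is carried by at most $2^{n-1}$ points, then $\mathcal M(\boldsymbol\mu)$ is a singleton for some $n$-chain $\boldsymbol\mu$.*

### 2.4 Markets with Finitely Many Strikes

Suppose that $\nu$ is carried by $[a,b]$, and that calls for the two outer dates are quoted at the strikes $a+i(b-a)/m$, $i=0,\dots,m$. As in [17, Section 2.4], linear interpolation of the quotes yields marginals $\mu^{(m)}\preceq\nu^{(m)}$ carried by the strikes.

Let $n^*(m)$ be the least $n$ for which some $n$-chain from $\mu^{(m)}$ to $\nu^{(m)}$ has $w(c;\boldsymbol\mu)=0$. The intermediate marginals may use any strikes.

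**Corollary 2.6.** *Let Assumption 2.1 hold with $\nu$ carried by $[a,b]$. Let $c(x,y)=|y-x|$, or let $c$ be a $C^3$ payoff with $\partial_x\partial_y^2c>0$. Then*
$$n^*(m)=\log_2m+O(1)\qquad\text{as }m\to\infty.$$

## 3 Examples

### 3.1 Examples with Rate $4^{-n}$

**Example 3.1.** Let Assumption 2.1 hold. Theorem 2.3 applies in each of the following cases.

(i) *The forward start straddle $|y-x|$.* The support of $\partial_x\partial_y^2c$ is the diagonal. At a maximizer $s$ of $\gamma$ we have $\gamma(s)>0$ and $q_\mu(s)=q_\nu(s)$, so the diagonal meets $\Gamma$.

(ii) *Polynomials not of the form $u(x)+v(y)+\Delta(x)(y-x)$.* Here the support is all of $\mathbb R^2$. Thus a polynomial payoff either has a unique price without any intermediate marginal, or has $w_n(c)$ of order $4^{-n}$.

(iii) *The calls $(y-Kx)^+$ and $(\frac{x+y}2-K)^+$, for lognormal marginals and any $K>0$.* In this case $\gamma>0$ on $(0,1)$, and both $q_\nu/q_\mu$ and $q_\mu+q_\nu$ have range $(0,\infty)$.

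**Example 3.2.** As in [17], take $\mu=\mathcal U([-1,1])$, $\nu=\mathcal U([-2,2])$ and $c(x,y)=x(y-x)^2$. Without intermediate marginals, the price interval is $[-\frac12,\frac12]$.

For $1\le k\le n$, let $\mu_k$ be uniform on the midpoints of the $2^k$ equal subintervals of $[-2,2]$. This is a chain of the kind constructed in Lemma 4.5, with $t_0=\frac12$. We show that its price interval is exactly
$$\Big[-\tfrac8{15}\,4^{-n},\ \tfrac8{15}\,4^{-n}\Big]\qquad(n\ge1).$$

By Lemma 4.5, $(S_0,\dots,S_n)$ is the same Markov chain in every model. We have $\mathbb E[S_0(S_1-S_0)^2]=\mathbb E[S_0(1-S_0^2)]=0$, and $\mathbb E[(S_n-S_1)^2\mid S_0,S_1]$ is constant. The price therefore equals $\mathbb E[S_0(S_{n+1}-S_n)^2]$.

Given $S_n$, the variable $|S_{n+1}-S_n|$ is uniform on $[0,2^{1-n}]$. The conditional quantile function of $S_0$ is $2\sqrt v-1$ if $S_n>0$, and $1-2\sqrt{1-v}$ if $S_n<0$. By the rearrangement inequality, the price is at most
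$$\frac{4^{1-n}}2\int_0^1\big(2\sqrt v-2\sqrt{1-v}\big)v^2\,dv=\frac8{15}\,4^{-n}.$$
Equality holds for $S_{n+1}=S_n\pm2^{1-n}V$, where $V$ is the conditional quantile level of $S_0$ given $S_1$ and the sign is an independent fair coin. The lower endpoint follows by reflection.

For $n=1$, the upper bound is $2/15$. The value $0$ stated for this case in [17, Section 3.2.1] is the price in the Markov model. The conclusion drawn there, that the bound $\frac12$ improves, is unaffected.

### 3.2 An Example in Which One Marginal Suffices

**Example 3.3.** Keep $\mu$ and $\nu$ as in Example 3.2, and let $c(x,y)=(y-x-\frac52)^+$. The kink of $c$ misses $\Gamma=\{(x,2x):|x|<1\}$.

Obtain $\mu_1$ by moving the mass of $\nu$ on each of $[-2,-\sqrt2]$, $[-\sqrt2,\sqrt2]$ and $[\sqrt2,2]$ to the midpoint. Then $\mu\preceq\mu_1\preceq\nu$, with $P_\mu(0)=P_{\mu_1}(0)=\frac14$ and $P_{\mu_1}(\sqrt2)=P_\nu(\sqrt2)$.

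A martingale cannot cross a level at which two consecutive put functions agree. Hence $S_0\le0$ forces $S_1\le0$ and then $S_2\le\sqrt2$. It follows that $S_2-S_0\le1+\sqrt2<\frac52$ in every model, so the price is $0$.

On the other hand, send $x$ to $(3-x)/2$ with probability $\frac14$ and to $(3x-1)/2$ otherwise. This defines an element of $\mathcal M(\mu,\nu)$ with positive price. Thus $w_0(c)>0=w_1(c)$.

## 4 Proofs

Lemmas 4.1–4.4 serve the lower bound, and Lemma 4.5 serves the upper bound.

### 4.1 Auxiliary Results

In the first lemma, $\beta^-$ is the shadow of $\alpha^-$ in $2\beta$, constructed as in [4]. What matters for us is that a measure with few atoms can be kept between the shadow and its complement.

**Lemma 4.1.** *Let $\alpha^-\preceq\eta\preceq\alpha^+$ and $\beta$ be finite measures on $[a,b]$ with $\alpha^-+\alpha^+\preceq2\beta$. Suppose that $\eta$ is carried by at most $r$ points. Then there are measures $\beta^-\preceq\eta'\preceq\beta^+$ on $[a,b]$ such that*
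$$\alpha^\pm\preceq\beta^\pm,\qquad \beta^-+\beta^+=2\beta,$$
*and $\eta'$ is carried by at most $2r$ points.*

*Proof.* Let $g:=2P_\beta-P_{\alpha^-}$. Then $g\ge P_{\alpha^+}$, with equality outside $(a,b)$. Let $V^+$ be the greatest convex minorant of $g$, so that $P_{\alpha^+}\le V^+\le g$. The closed set $F:=\{V^+=g\}$ contains the complement of $(a,b)$, and $V^+$ is affine on each component of $\mathbb R\setminus F$.

Put $V^-:=2P_\beta-V^+$. Then $V^-\ge P_{\alpha^-}$, with equality on $F$. Hence $V^-$ has a supporting line at each point of $F$. It is also convex on each component of $\mathbb R\setminus F$. A continuous function with a local supporting line at every point is convex, so $V^-$ is convex.

Consequently $V^\pm=P_{\beta^\pm}$ for measures $\beta^\pm\succeq\alpha^\pm$ on $[a,b]$ whose sum is $2\beta$.

Obtain $\eta'$ from $\eta$ by splitting every atom that lies in a component of $\mathbb R\setminus F$ between the two endpoints, preserving its mean. Then $\eta'$ has at most $2r$ atoms. On $F$ we have
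$$V^-=P_{\alpha^-}\le P_\eta=P_{\eta'}\le P_{\alpha^+}\le V^+ .$$
On each component of $\mathbb R\setminus F$, the function $V^-$ is convex, while $P_{\eta'}$ and $V^+$ are affine. So $V^-\le P_{\eta'}\le V^+$ everywhere. ∎

The next lemma says that the mass which ends in an interval can be taken to enter it through at most two points per date.

**Lemma 4.2.** *Let $\alpha\preceq\alpha'$ be probability measures and let $J'$ be a bounded open interval. Then there are an open interval $J\subset J'$ and a measure $\iota$ carried by at most two points of $J'$ such that*
$$\alpha|_J+\iota\preceq\alpha'|_{J'},\qquad P_{\alpha'|_{J'}}-P_{\alpha|_J+\iota}\le P_{\alpha'}-P_\alpha .\tag{4.1}$$
*Empty intervals are allowed.*

*Proof.* We may assume that $J'=(a,b)$ is non-empty. Let $\ell_a$ be the right tangent of $P_{\alpha'}$ at $a$, and let $\ell_b$ be its left tangent at $b$. On $[a,b]$ put
$$R:=\max\{P_\alpha,\ell_a,\ell_b\},\qquad G:=P_{\alpha'}-R,$$
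and set $G:=0$ elsewhere. Then $0\le G\le P_{\alpha'}-P_\alpha$.

Since $R$ lies between the tangents and $P_{\alpha'}$, both $G$ and its one-sided derivatives vanish at $a$ and $b$. Therefore $G''=\alpha'|_{J'}-\theta$ on $\mathbb R$, where $\theta:=R''|_{J'}\ge0$. It follows that $\theta\preceq\alpha'|_{J'}$ and $P_{\alpha'|_{J'}}-P_\theta=G$. It remains to identify $\theta$.

The convex function $P_\alpha-\ell_a$ is non-positive at $a$. Within $J'$ it is therefore positive exactly on an interval $(a',b)$ with $a'\in[a,b]$. Likewise, $P_\alpha-\ell_b$ is positive exactly on an interval $(a,b')$.

If $a'\ge b'$, then $R=\max\{\ell_a,\ell_b\}$, and we take $J=\emptyset$ and $\iota=\theta$. If $a'<b'$, then $R$ equals $\ell_a$ on $(a,a']$, $P_\alpha$ on $J:=(a',b')$, and $\ell_b$ on $[b',b)$. Hence $\theta=\alpha|_J+\iota$ with $\iota$ carried by $\{a',b'\}\cap J'$. ∎

**Lemma 4.3.** *Let $\delta_z=\alpha_0\preceq\dots\preceq\alpha_N$ be probability measures and let $J$ be a bounded open interval. Then there are two sequences $\delta_z=\alpha_0^\pm\preceq\dots\preceq\alpha_N^\pm$ with $\alpha_k^++\alpha_k^-=2\alpha_k$ for all $k$, such that $D:=P_{\alpha_N^+}-P_{\alpha_N^-}$ is non-negative, vanishes outside $J$, and satisfies*
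$$\int D(y)\,dy\ge\tfrac12\,e_{5\cdot2^N}(\alpha_N|_J).$$

*Proof.* Set $J_N:=J$. For $k=N,\dots,1$, apply Lemma 4.2 to $\alpha_{k-1}\preceq\alpha_k$ and $J_k$. This gives an interval $J_{k-1}\subset J_k$ and a measure $\iota_k$. With $\beta_k:=\alpha_k|_{J_k}$, we have $\beta_{k-1}+\iota_k\preceq\beta_k$.

Now go forward, starting from $\beta_0^-=\eta_0=\beta_0^+:=\beta_0$. At step $k$, apply Lemma 4.1 on $\overline J$ to $\beta_k$ and
$$\beta_{k-1}^-+\iota_k\ \preceq\ \eta_{k-1}+\iota_k\ \preceq\ \beta_{k-1}^++\iota_k .$$
We obtain $\beta_k^-\preceq\eta_k\preceq\beta_k^+$ with $\beta_k^-+\beta_k^+=2\beta_k$ and $\beta_{k-1}^\pm+\iota_k\preceq\beta_k^\pm$. The numbers $r_k$ of atoms of $\eta_k$ satisfy $r_0\le1$ and $r_k\le2(r_{k-1}+2)$. Hence $r_N\le5\cdot2^N-4$.

Define $\alpha_k^\pm:=\alpha_k-\beta_k+\beta_k^\pm$. These are probability measures with mean $z$ and sum $2\alpha_k$. They increase in convex order, because
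$$P_{\alpha_k^\pm}-P_{\alpha_{k-1}^\pm}=\Big[P_{\alpha_k}-P_{\alpha_{k-1}}-\big(P_{\beta_k}-P_{\beta_{k-1}+\iota_k}\big)\Big]+\Big[P_{\beta_k^\pm}-P_{\beta_{k-1}^\pm+\iota_k}\Big].$$
The first bracket is non-negative by (4.1), and the second by construction.

The function $D=P_{\beta_N^+}-P_{\beta_N^-}$ is non-negative and vanishes outside $J$. The function $P_{\beta_N}$ is the average of $P_{\beta_N^+}$ and $P_{\beta_N^-}$, and $P_{\eta_N}$ lies between them. Therefore
$$D\ge2\,|P_{\beta_N}-P_{\eta_N}|.$$

Let $A$ consist of the atoms of $\eta_N$ and the endpoints of $J$, so that $|A|\le5\cdot2^N$. Let $\phi$ be the $C^1$ function that vanishes outside $J$ and whose second derivative, on each component of $J\setminus A$, is $1$ on the two outer quarters and $-1$ on the middle half. Then $\phi=\phi'=0$ on $A$, and direct integration gives $\phi\ge\frac14\operatorname{dist}(\cdot,A)^2$ on $J$. Integrating by parts twice, we get
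$$\int D\ge2\int(P_{\beta_N}-P_{\eta_N})\,\phi''=2\int\phi\,d(\beta_N-\eta_N)\ge\frac12\int_J\operatorname{dist}(y,A)^2\,\alpha_N(dy).\qquad∎$$

The next lemma provides the partial independence. Its constant depends neither on the intermediate marginals nor on their number.

**Lemma 4.4.** *Let $\alpha_0\preceq\dots\preceq\alpha_k$ be probability measures with variance at most $\sigma^2$. Let $s\in(0,1)$ and $\varepsilon>0$ satisfy*
$$L_{\alpha_0}(s)-L_{\alpha_k}(s)\ge\sigma\sqrt{8\varepsilon},$$
*and put $W:=(s-\varepsilon,s+\varepsilon)$. Then $\overline W\subset(0,1)$, and some $\mathbb Q\in\mathcal M(\alpha_0,\dots,\alpha_k)$ satisfies*
$$\operatorname{Law}_{\mathbb Q}(S_0,S_k)\ge4\varepsilon^2\,\alpha_0^W\otimes\alpha_k^W .$$

*Proof.* Fix $M\in\mathbb N$. As in [2], define non-decreasing vectors $x^0,\dots,x^k\in\mathbb R^M$ by
$$x_i^l:=M\int_{(i-1)/M}^{i/M}q_{\alpha_l}.$$
The partial sums of $x^{l-1}-x^l$ are non-negative, and the full sum is zero.

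*Step 1: totally positive transitions.* Let $\mathcal T$ be the set of doubly stochastic $M\times M$ matrices whose $2\times2$ minors are all non-negative. It is compact, and it is closed under products by the Cauchy–Binet formula. For $0\le\tau\le\frac12$, it contains the matrix $E_{r,\tau}$ that acts as $\left(\begin{smallmatrix}1-\tau&\tau\\ \tau&1-\tau\end{smallmatrix}\right)$ on the coordinates $r,r+1$ and as the identity on the others.

We claim that $T_lx^l=x^{l-1}$ for some $T_l\in\mathcal T$. The argument is a variant of the classical one for majorization [14, Chapter 2]. Consider all $T\in\mathcal T$ for which $v:=Tx^l$ is non-decreasing and
$$d_r:=\sum_{i\le r}(x_i^{l-1}-v_i)\ge0\qquad\text{for all }r.$$
They form a compact set that contains the identity. Choose one that minimizes $\sum_iv_i^2$.

Suppose that $v\ne x^{l-1}$, and let $r$ be the largest maximizer of $d$. Since $d_0=d_M=0<d_r$, we have
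$$v_r\le x_r^{l-1}\le x_{r+1}^{l-1}<v_{r+1}.$$
For small $\tau>0$, the matrix $E_{r,\tau}T$ is then still admissible and has a smaller sum of squares. This contradiction proves the claim.

Let $(I_0,\dots,I_k)$ be the Markov chain on $\{1,\dots,M\}$ with uniform initial law and transition matrices $T_l$. Every $I_l$ is uniform, and $X_l:=x^l_{I_l}$ is a martingale in the filtration of this chain. The matrix $\pi(i,j):=\mathbb P(I_0=i,I_k=j)$ has non-negative $2\times2$ minors.

*Step 2: a pointwise bound.* Summing $\pi(i,j)\pi(i',j')\ge\pi(i,j')\pi(i',j)$ over $i'\ge i$ and $j'\ge j$ gives
$$\pi(i,j)\ge\mathbb P(I_0=i,I_k\ge j)\,\mathbb P(I_0\ge i,I_k=j).$$
Since the minors are non-negative and all row sums are equal, $\mathbb P(I_0=i,I_k\ge j)$ is non-decreasing in $i$. It is therefore at least $M^{-1}\mathbb P(I_0\le i,I_k\ge j)$. The same argument applies to the columns, and so
$$\pi(i,j)\ge M^{-2}\,\mathbb P(I_0\le i,I_k\ge j)\,\mathbb P(I_0\ge i,I_k\le j).\tag{4.2}$$

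*Step 3: crossing the level $s$.* Let $r:=\lfloor sM\rfloor$ and
$$b_M:=\mathbb P(I_0\le r<I_k)=\mathbb P(I_k\le r<I_0).$$
By the martingale property and the Cauchy–Schwarz inequality,
$$L_{\alpha_0}(r/M)-L_{\alpha_k}(r/M)=\mathbb E\big[(X_k-\mathbb EX_k)(\mathbf 1_{\{I_0\le r\}}-\mathbf 1_{\{I_k\le r\}})\big]\le\sigma\sqrt{2b_M}.$$
Thus $\liminf_Mb_M\ge4\varepsilon$. As $b_M\le\min\{r/M,1-r/M\}$, this gives $\overline W\subset(0,1)$. If $|i-r|\le\varepsilon M$ and $|j-r|\le\varepsilon M$, both probabilities in (4.2) are at least $b_M-2\varepsilon$.

*Step 4: the limit.* As $M\to\infty$, the step functions defined by $x^l$ converge to $q_{\alpha_l}$ in $L^1$. Hence the law of $X_l$ tends weakly to $\alpha_l$, and $M^{-1}\sum_{|i-r|\le\varepsilon M}\delta_{x_i^l}$ tends weakly to $\alpha_l^W$. The martingales $X$ are bounded in $L^2$, so along a subsequence their laws converge to some $\mathbb Q\in\mathcal M(\alpha_0,\dots,\alpha_k)$. Testing (4.2) against non-negative bounded continuous functions gives the assertion. ∎

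For the upper bound, regard $Y:=q_\nu$ as a random variable on $(0,1)$. We use partitions of $(0,1)$ into singletons and intervals of the form $(t,t']\cap(0,1)$. Given such a partition $\Pi_k$, let $Y_k$ equal the average of $Y$ on each interval and equal $Y$ on the singletons. Then $Y_k$ is non-decreasing. We denote its law by $\mu_k$.

**Lemma 4.5.** *There is a partition $\Pi_1$ with the following property. Let $\Pi_2,\dots,\Pi_n$ arise successively by cutting each interval into at most two intervals. Then $\boldsymbol\mu=(\mu,\mu_1,\dots,\mu_n,\nu)$ is an $n$-chain, and under every $\mathbb Q\in\mathcal M(\boldsymbol\mu)$:*

(i) *The vector $(S_1,\dots,S_n,S_{n+1})$ has the law of $(Y_1,\dots,Y_n,Y)$.*

(ii) *The process $(S_0,\dots,S_n)$ is a Markov chain whose law does not depend on $\mathbb Q$. The law of $(S_0,S_1)$ does not depend on $\Pi_2,\dots,\Pi_n$ either.*

*Proof.* We construct a polygon with vertices on the graph of $L_\nu$ and edges touching the graph of $L_\mu$.

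Let $(u,v)$ be a component of $\{\gamma>0\}$ and pick $t_0\in(u,v)$. If $t_j<v$, let $t_{j+1}$ be the largest $t\in(t_j,v]$ for which the chord of $L_\nu$ over $[t_j,t]$ lies below $L_\mu$. This chord touches $L_\mu$, either by maximality or because $t_{j+1}=v$. The sequence reaches $v$ or converges to it, since the touching points force $\gamma=0$ at its limit.

Proceed in the same way to the left of $t_0$, and in every component. Let $\Pi_1$ consist of the intervals $(t_j,t_{j+1}]\cap(0,1)$ and the remaining singletons. Then $L_{\mu_1}$ is the chord on each interval and equals $L_\mu=L_\nu$ elsewhere, so $\mu\preceq\mu_1$. Since $(Y_1,\dots,Y_n,Y)$ is a martingale, $\boldsymbol\mu$ is an $n$-chain.

(i) Put $Y_{n+1}:=Y$. For $1\le k<l\le n+1$,
$$\mathbb E_{\mathbb Q}[(S_l-S_k)^2]=\int y^2\,d(\mu_l-\mu_k)=\int_0^1(Y_l-Y_k)^2 .$$
On the line, the comonotone coupling is the unique minimizer of the quadratic transport cost [16, Theorem 2.9]. So every pair $(S_k,S_l)$ is comonotone. Hence the whole vector is comonotone, which proves (i).

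(ii) Each value $y$ of $Y_1$ is a subgradient of $L_{\mu_1}$ at a point $t$ where $L_{\mu_1}(t)=L_\mu(t)$. Therefore
$$P_{\mu_1}(y)=ty-L_\mu(t)\le P_\mu(y).$$
Thus $\mu_1$ is carried by the closed set $F:=\{P_\mu=P_{\mu_1}\}$.

For $y\in F$, equality in Jensen's inequality shows that, almost surely, $S_0\le y$ implies $S_1\le y$ and $S_0\ge y$ implies $S_1\ge y$. Apply this to a countable dense subset of $F$ that contains the finite endpoints of all components of $\mathbb R\setminus F$. It follows that $S_1$ is the nearest point of $F$ either in $(-\infty,S_0]$ or in $[S_0,\infty)$.

Now let $1\le k<n$. If a level set $\{Y_k=y\}$ contains more than one cell of $\Pi_k$, then monotonicity gives $Y=y$ almost everywhere on it, and so $Y_{k+1}=y$ there. Otherwise $Y_{k+1}$ takes at most two values on it.

By (i), for every $0\le k<n$, the variable $S_{k+1}$ therefore lies in a set of at most two points determined by $S_k$. The martingale property fixes the conditional probabilities of these points given $(S_0,\dots,S_k)$, and they depend on $S_k$ only. ∎

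### 4.2 Proofs of the Main Results

**Proof of Theorem 2.4.** The numbers $L_{\mu_k}(s)$ decrease from $L_\mu(s)$ to $L_\mu(s)-\gamma(s)$. Interpolating linearly between two consecutive quantile functions, we find $k\in\{0,\dots,n\}$ and a probability measure $\rho$ with
$$\mu_k\preceq\rho\preceq\mu_{k+1},\qquad L_\rho(s)=L_\mu(s)-\tfrac12\gamma(s).$$
We insert an auxiliary date with marginal $\rho$ and call its coordinate $Z$.

Since $\frac12\gamma(s)=\sigma\sqrt{8\varepsilon}$, Lemma 4.4 applies before and after this date. It shows that $\overline W\subset(0,1)$. It also gives $\mathbb Q_1\in\mathcal M(\mu_0,\dots,\mu_k,\rho)$ and $\mathbb Q_2\in\mathcal M(\rho,\mu_{k+1},\dots,\nu)$ with
$$\pi_1:=\operatorname{Law}_{\mathbb Q_1}(S_0,Z)\ge4\varepsilon^2\mu^W\otimes\rho^W,\qquad\operatorname{Law}_{\mathbb Q_2}(Z,S_{n+1})\ge4\varepsilon^2\rho^W\otimes\nu^W .\tag{4.3}$$

*Construction of $\xi$.* Let $\delta_z=\alpha_0^z\preceq\dots\preceq\alpha_N^z$ be the marginals of $\mathbb Q_2$ conditional on $Z=z$, where $N=n+1-k\le n+1$. Put $\omega:=d\rho^W/d\rho$. By (4.3),
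$$\alpha_N^z\ge4\varepsilon^2\omega(z)\,\nu^W\qquad\text{for }\rho\text{-almost every }z.$$

Lemma 4.3 gives sequences $(\alpha_l^{z,\pm})_l$ and a function $D_z\ge0$ that vanishes outside $J$. The error $e_m$ is monotone and positively homogeneous in the measure, and non-increasing in $m$. Hence
$$\int D_z\ge2\varepsilon^2\omega(z)\,e,\qquad\text{where } e:=e_{10\cdot2^n}(\nu^W|_J).$$

By Strassen's theorem, there are martingale laws $K_z^\pm$ with marginals $(\alpha_l^{z,\pm})_l$. The required properties define a Borel set of triples $(z,K^+,K^-)$. By the Jankov–von Neumann theorem [13, Theorem 18.1], a Borel subset of a product of Polish spaces has a universally measurable selection over its projection. We may therefore take $z\mapsto K_z^\pm$ measurable.

Define
$$\xi:=4\varepsilon^2\int(\alpha_N^{z,+}-\alpha_N^{z,-})\,\rho^W(dz).$$
Then $P_\xi=4\varepsilon^2\int D_z\,\rho^W(dz)$ is non-negative and vanishes outside $J$. Since $\int\omega\,d\rho=2\varepsilon$, Jensen's inequality gives
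$$\int P_\xi\ge8\varepsilon^4e\int\omega^2\,d\rho\ge32\,\varepsilon^6e .$$
This proves (i).

*Construction of $\mathbb Q^\pm$.* Let $g$ be the density of $4\varepsilon^2\mu^W\otimes\rho^W$ with respect to $\pi_1$. By (4.3) we may take $0\le g\le1$. The variable $H:=h(S_0)g(S_0,Z)$ satisfies $|H|\le1$. It also satisfies $\mathbb E_{\mathbb Q_1}[H\mid Z]=0$, because $\int h\,d\mu^W=0$.

Let $\mathbb Q^\pm$ follow $\mathbb Q_1$ up to the auxiliary date and then continue with the conditional law
$$\frac{1\pm H}2\,K_Z^++\frac{1\mp H}2\,K_Z^- .$$
This is a mixture of martingale laws started at $Z$, so both processes are martingales. Conditional on $Z=z$, the continuation has law $\frac12(K_z^++K_z^-)$, whose marginals are the $\alpha_l^z$. After deleting the coordinate $Z$, we thus have $\mathbb Q^\pm\in\mathcal M(\boldsymbol\mu)$.

The two laws of $(S_0,S_{n+1})$ differ by
$$\int h(x)g(x,z)\;\delta_x\otimes(\alpha_N^{z,+}-\alpha_N^{z,-})\;\pi_1(dx,dz)=(h\,\mu^W)\otimes\xi .$$
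This proves (ii).

*The bound (2.1).* The two prices of $c$ differ by $\int\psi\,d\xi$. By (i), $\xi$ has zero mass, zero first moment and a non-negative put function. It therefore integrates every continuous convex function on $\overline J$ to a non-negative number. Hence
$$w(c;\boldsymbol\mu)\ge\int\psi\,d\xi\ge\frac\lambda2\int y^2\,\xi(dy)=\lambda\int P_\xi .$$
As the chain was arbitrary, (2.1) follows. ∎

**Proof of Theorem 2.5.** We use the chains of Lemma 4.5. A finite set $A$ divides $\mathbb R$ into $|A|+1$ intervals, which we take open on the left and call the *$A$-cells*. If $|A|<2^{n-1}$, then $n-1$ rounds of bisection suffice to cut an interval of $\Pi_1$ according to the $A$-cell in which $Y$ lies. On that interval, $Y_n$ and $Y$ then lie in the same $A$-cell.

By Lemma 4.5 (ii), $\mathbb E_{\mathbb Q}[c(S_0,S_n)]$ does not depend on $\mathbb Q$. Therefore
$$w(c;\boldsymbol\mu)\le2\sup_{\mathbb Q\in\mathcal M(\boldsymbol\mu)}\big|\mathbb E_{\mathbb Q}[c(S_0,S_{n+1})-c(S_0,S_n)]\big|.\tag{4.4}$$

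(i) Let $B$ be a non-empty set of at most $2^{n-1}$ points, and let $A$ consist of the midpoints of consecutive points of $B$. Cut every interval of $\Pi_1$ according to $A$. Then
$$\mathbb E_{\mathbb Q}[(S_{n+1}-S_n)^2]\le\int\operatorname{dist}(y,B)^2\,\nu(dy).$$
By Taylor's formula and the martingale property, the right side of (4.4) is at most $\Lambda$ times this integral. Now take the infimum over $B$.

(iii) In the same construction, let $B$ be the support of $\nu$. Then $S_{n+1}=S_n$, and Lemma 4.5 (ii) gives the claim.

(ii) Since $w_n(c)\le w_0(c)<\infty$, we may assume $n\ge3$. Put $m:=2^{n-3}$. Below, $C$ denotes constants independent of $n$ and $\mathbb Q$.

Choose $p$ with $|c_i(x,y)|\le C(1+|x|+|y|)^p$ for $i=1,2$. Let $\zeta_x$ be the positive measure $\partial_y^2(c_1+c_2)(x,\cdot)$. By convexity, $\zeta_x([-R,R])\le C(1+|x|+R)^p$. Summing over dyadic ranges of $y$ shows that
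$$\theta_x(dy):=(1+|y|)^{-p-1}\zeta_x(dy)\qquad\text{has mass at most }C(1+|x|)^p .$$

For each of the countably many values $z$ that $Y_1$ takes on the intervals of $\Pi_1$, let $\bar\theta_z:=\mathbb E[\theta_{S_0}\mid S_1=z]$. This measure is already determined by $\Pi_1$. Let $A_z$ consist of

- the $2m-1$ points $\pm(m/i-1)$, $i=1,\dots,m$;
- at most $m-1$ quantiles of $\bar\theta_z$, chosen so that each component of $\mathbb R\setminus A_z$ has $\bar\theta_z$-mass at most $\bar\theta_z(\mathbb R)/m$.

Then $|A_z|<4m=2^{n-1}$. Cut each interval of $\Pi_1$ on which $Y_1=z$ according to $A_z$.

Fix $\mathbb Q\in\mathcal M(\boldsymbol\mu)$. If $S_1$ is none of the values $z$, then $S_{n+1}=S_n$, and there is no contribution to (4.4). We restrict to the complementary event. There, by Lemma 4.5 (i), $S_n$ and $S_{n+1}$ lie in the same $A_{S_1}$-cell. Let $I$ be its interior, which is a function of $(S_1,S_n)$.

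On $G:=\{|S_n|<m-1\}$, the first group of points ensures that $|I|\le2(1+|S_n|)^2/m$ and that $1+|y|\le2(1+|S_n|)$ for $y\in I$. Let $\Delta$ be the left derivative of $c(S_0,\cdot)$ at $S_n$. Then on $G$,
$$\big|c(S_0,S_{n+1})-c(S_0,S_n)-\Delta\,(S_{n+1}-S_n)\big|\le|I|\,\zeta_{S_0}(I)\le\frac Cm(1+|S_n|)^{p+3}\,\theta_{S_0}(I).$$
By the Markov property in Lemma 4.5 (ii) and the second group of points,
$$\mathbb E_{\mathbb Q}[\theta_{S_0}(I)\mid S_1,S_n]=\bar\theta_{S_1}(I)\le\frac Cm\,\mathbb E_{\mathbb Q}[(1+|S_0|)^p\mid S_1].$$
The term $\Delta\,(S_{n+1}-S_n)$ has conditional mean zero given $(S_0,\dots,S_n)$. The absolute moments of each $S_k$ of order at least one are bounded by those of $\nu$. By the Cauchy–Schwarz inequality, $G$ thus contributes at most $Cm^{-2}$ to (4.4).

Outside $G$ we have $1+|S_n|\ge m$. The remaining contribution is therefore at most
$$2m^{-2}\,\mathbb E_{\mathbb Q}\big[(1+|S_n|)^2\,|c(S_0,S_{n+1})-c(S_0,S_n)|\big]\le Cm^{-2}.$$
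Since $m^{-2}=64\cdot4^{-n}$, the proof is complete. ∎

**Proof of Theorem 2.3.** The upper bound follows from Theorem 2.5 (ii) and $w_0(c)<\infty$.

For the lower bound, choose $s$ with $\gamma(s)>0$ such that $(q_\mu(s),q_\nu(s))$ lies in the support of $\partial_x\partial_y^2c$. Let $W$ be as in Theorem 2.4. By Assumption 2.1, the sets $U:=q_\mu(W)$ and $U':=q_\nu(W)$ are bounded open intervals. The measures $\mu^W=\mu|_U$ and $\nu^W=\nu|_{U'}$ have densities $f_\mu$ and $f_\nu$ that are bounded below on these intervals by some $f_0>0$.

The distribution $\partial_x\partial_y^2c$ does not vanish on $U\times U'$, and products of test functions span a dense subspace of $C_c^\infty(U\times U')$. So there is $\chi\in C_c^\infty(U)$ for which
$$\psi(y):=\int c(x,y)\chi'(x)\,dx$$
is not affine on $U'$. By Assumption 2.2 (ii), $\psi\in C^2$. After multiplying $\chi$ by a non-zero constant, we have $|\chi'|\le f_0$ and $\psi''\ge\lambda>0$ on a non-empty open interval $J\subset U'$.

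Apply (2.1) with $h:=\chi'/f_\mu$ on $U$ and $h:=0$ elsewhere. Since $e_m(\nu|_J)\ge f_0|J|^3/(12m^2)$, we obtain
$$w_n(c)\ge\frac{32\,\lambda\,\varepsilon^6f_0\,|J|^3}{1200}\;4^{-n}.\qquad∎$$

**Proof of Corollary 2.6.** Theorem 2.5 (iii) gives $n^*(m)\le\lceil\log_2(m+1)\rceil+1$.

For the converse, let $s$ maximize $\gamma$, and put $y_0:=q_\mu(s)=q_\nu(s)$. The quantile functions of $\mu^{(m)}$ and $\nu^{(m)}$ converge uniformly to those of $\mu$ and $\nu$. Hence the windows $W_m$ of Theorem 2.4 for the discrete pairs converge to $W$.

Write $\tilde\mu:=(\mu^{(m)})^{W_m}$ and $\tilde\nu:=(\nu^{(m)})^{W_m}$. There is $\tau>0$ such that, for all large $m$, both measures charge every strike in $(y_0-\tau,y_0+\tau)$. Take $J:=(y_0,y_0+\tau)$. Choose $h$ negative on $(-\infty,y_0]$ and positive on $(y_0,\infty)$, with $|h|\le1$ and $\int h\,d\tilde\mu=0$. Put $\psi(y):=\int c(x,y)h(x)\,\tilde\mu(dx)$.

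Suppose that $J$ contains more than $10\cdot2^n$ strikes, and let $\boldsymbol\mu$ be any $n$-chain. The measure $\xi$ of Theorem 2.4 is non-zero by (i) and is carried by the strikes by (ii). So $P_\xi\ge0$ is affine between consecutive strikes and positive at some strike in $J$.

For the straddle, $\psi''=2h\tilde\mu$ is non-negative on $J$ and has a positive atom at every strike in $J$. If instead $\partial_x\partial_y^2c>0$, then
$$\psi''(y)=\int\big(\partial_y^2c(x,y)-\partial_y^2c(y_0,y)\big)h(x)\,\tilde\mu(dx)>0 .$$
In both cases,
$$w(c;\boldsymbol\mu)\ge\int\psi\,d\xi=\int P_\xi\,d\psi''>0 .$$
The interval $J$ contains at least $\tau m/(b-a)-1$ strikes. Hence $n^*(m)\ge\log_2m-O(1)$. ∎
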